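# Exact Equilibria of Robust Constrained Markov Games Exist, and the Likelihood Is the Memory They Need

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust constrained Markov game, each agent maximizes its worst-case reward subject to bounds on its worst-case costs. Chang et al. (2026) introduced this model with the Robust and Feasible Nash Equilibrium (RFNE), and stated an existence theorem for a surrogate, the Upper-RFNE, under rectangular uncertainty. We prove that an *exact* RFNE exists under Slater's condition for *arbitrary* uncertainty sets. It withstands all feasible history-dependent deviations, and its policies depend only on the current state and the normalized likelihood function of the observed transitions. This statistic is minimal: for convex families of kernels, a statistic guarantees existence if and only if it determines the state and the normalized likelihood. Stationary RFNE and Upper-RFNE can both fail to exist under Slater's condition and arbitrarily small rectangular uncertainty, so the earlier theorem does not hold as stated. We also determine the worst-case price of smaller memory. With $d$ uncertain transition probabilities, exactly feasible $\varepsilon$-equilibria need $\Theta(\log^d(1/\varepsilon))$ memory states. With uncertainty radius $\delta$, stationary policies incur error $\Theta(\delta)$.

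## 1 INTRODUCTION

Agents that share an environment often have to respect budgets under dynamics they know only approximately. A vehicle in a fleet, for example, must limit its expected energy use under every plausible traffic model while competing with other vehicles for customers. Before computing a stable joint plan for such a system, one needs to know whether it exists and what the agents must remember to carry it out.

Chang et al. [7] formalized this setting as a *Robust Constrained Markov Game* (RCMG), with the RFNE as its solution concept. Their main theorem [7, Theorem 5.7] asserts the existence of a stationary Upper-RFNE, which is a saddle point of a surrogate Lagrangian. They recover an exact RFNE only when strong duality holds and one kernel is worst for an agent's reward and all its costs.

The difficulty is that these worst-case kernels usually differ. A stationary policy can reproduce a lottery over two policies under one kernel, but generally not under several kernels at once, so best-response sets lose convexity. We show that this can destroy equilibrium, and we identify the least memory that restores it. Our contributions are as follows.

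- **Exact existence.** Under Slater's condition, every finite RCMG has an exact RFNE in policies that depend only on the state and the normalized likelihood (Theorem 5.5). The uncertainty sets may be non-rectangular, non-convex and different across agents. The equilibrium is a saddle point of the exact Lagrangian (Corollary 5.6).
- **Necessity of this memory.** A four-state game with Slater's condition and arbitrarily small rectangular uncertainty has neither a stationary RFNE nor an Upper-RFNE (Proposition 4.3). More generally, every statistic that guarantees existence must determine the state and the normalized likelihood (Theorem 6.1).
- **Tight approximation.** We give matching upper and lower bounds on the memory of exactly feasible $\varepsilon$-equilibria (Theorem 6.2) and on the error of stationary ones (Theorem 6.3).

## 2 RELATED WORK

**Robust Markov Games.** Aghassi and Bertsimas [1] proved existence for one-shot robust games. Kardeş et al. [13] proved it for discounted stochastic games with rectangular uncertainty. Their dynamic programming argument treats one worst-case criterion per agent, whereas an RCMG has several.

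**Constrained Markov Games.** For a known kernel, Altman and Shwartz [3] obtained stationary equilibria under Slater's condition. Jaśkiewicz and Nowak [12] treat countable state spaces, and Barakat et al. [4] treat nonlinear utilities of occupancy measures. Our fixed-point argument follows the occupancy approach of [3, 12], and uses Slater's condition in the manner standard since Debreu's work on games with coupled constraints [8]. The additional ingredient is one occupancy variable that represents a policy under all kernels simultaneously.

**Robust and Robust Constrained MDPs.** For a single agent, memory can help under non-rectangular uncertainty [19], and infinite memory can be necessary [18]. With constraints, Markov policies can be suboptimal even under rectangular uncertainty [10], and Zhang et al. [20] study duality for mixed policies. Closest to our policy class, Li and Zhou [17] identify the value of an unconstrained robust MDP with that of a Bayes-adaptive MDP under a worst-case prior. The normalized likelihood is the classical minimal sufficient statistic [16] and the prior-free counterpart of their posterior. These works do not address equilibria. To our knowledge, no general existence theorem for exact RFNE was previously available.

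## 3 PRELIMINARIES

**Robust Constrained Markov Games.** There are $N$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$ with product $\mathcal A$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Agent $i$ has a reward $R_i$ and finitely many costs $C_{i,j}$, all real functions on $\mathcal S\times\mathcal A\times\mathcal S$. It also has thresholds $c_{i,j}$ and a nonempty set $\mathcal P_i$ of transition kernels. An *unconstrained* agent has zero costs and positive thresholds.

We fix a set $\mathcal P$ of kernels containing every $\mathcal P_i$. In [7], all these sets coincide and are $(s,a)$-rectangular, meaning that the rows $P(\cdot\mid s,a)$ are chosen independently.

Agents observe the history $h=(s_0,a_0,\dots,s_t)$ of states and joint actions, whose length is $|h|=t$. A policy $\pi_i\in\Pi_i$ maps histories to $\Delta(\mathcal A_i)$. It is *stationary* if it depends only on the last state. For a profile $\pi\in\Pi=\prod_i\Pi_i$, define

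$$U_P^\pi(g)=\mathbf E_{\pi,P,\rho}\sum_{t\ge0}\gamma^tg(s_t,a_t,s_{t+1}),$$

$$\bar V_i(\pi)=\inf_{P\in\mathcal P_i}U_P^\pi(R_i),\qquad \bar\Lambda_{i,j}(\pi)=\sup_{P\in\mathcal P_i}U_P^\pi(C_{i,j}).$$

The policy $\pi_i$ is *feasible* against $\pi_{-i}$ if $\bar\Lambda_{i,j}(\pi)\le c_{i,j}$ for all $j$. It is *strictly feasible* if all these inequalities are strict.

**Equilibria.** A profile $\pi$ is an *$\varepsilon$-RFNE* if each $\pi_i$ is feasible against $\pi_{-i}$ and

$$\bar V_i(\pi_i',\pi_{-i})\le\bar V_i(\pi)+\varepsilon\quad\text{for every }\pi_i'\in\Pi_i\text{ feasible against }\pi_{-i}.$$

No constraint violation is allowed. An *RFNE* is a $0$-RFNE. We add the word *restricted* when $\pi$ is stationary and only stationary deviations are tested. The notion in [7, Definition 4.1] is the restricted RFNE.

The surrogate Lagrangian of [7] is

$$\bar V_i^{SL}(\pi,\lambda_i)=\inf_{P\in\mathcal P_i}\Big[U_P^\pi(R_i)+\sum_j\lambda_{i,j}\big(c_{i,j}-U_P^\pi(C_{i,j})\big)\Big].$$

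A stationary profile $\pi^*$ is an *Upper-RFNE* [7, Definition 4.2] if there are $\lambda_i^*\ge0$ such that, for all $i$, all stationary $\pi_i$ and all $\lambda_i\ge0$,

$$\bar V_i^{SL}(\pi_i,\pi_{-i}^*,\lambda_i^*)\le\bar V_i^{SL}(\pi^*,\lambda_i^*)\le\bar V_i^{SL}(\pi^*,\lambda_i).\tag{1}$$

## 4 ROBUST CONSTRAINED MARKOV GAMES WITH MEMORY

We first explain why the stationary class must be enlarged. Passing to the surrogate does not help, because (1) is at least as demanding as the original condition.

**Proposition 4.1.** *Every Upper-RFNE is a restricted RFNE.*

*Proof.* If $U_P^{\pi^*}(C_{i,j})>c_{i,j}$ for some $P\in\mathcal P_i$, then letting $\lambda_{i,j}\to\infty$ contradicts the second inequality in (1). Hence $\pi_i^*$ is feasible. For a feasible stationary deviation $\pi_i$,

$$\bar V_i(\pi_i,\pi^*_{-i})\le\bar V_i^{SL}(\pi_i,\pi^*_{-i},\lambda_i^*)\le\bar V_i^{SL}(\pi^*,0)=\bar V_i(\pi^*).\qquad\square$$

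**Example 4.2.** Fix $0<\delta\le1/4$. Two agents have actions $\{0,1\}$. The states are $1,2,3$ and an absorbing state $\bot$ with zero rewards and costs. Play starts in state 1 or state 3 with equal probability.

From state 1, play moves to state 2 with probability $1/2$ if $a_1=0$. If $a_1=1$, this probability is uncertain in $[(1-\delta)/2,(1+\delta)/2]$, separately for each $a_2$. All other transitions lead to $\bot$. The payoffs are:

| State | $R_1$ | $C_1$ | $R_2$ |
|---|---|---|---|
| 1 | $\mathbf 1\{a_1=a_2\}$ | $0$ | $\mathbf 1\{a_1\ne a_2\}$ |
| 2 | $\mathbf 1\{a_1=a_2\}+a_1$ | $a_1$ | $\mathbf 1\{a_1\ne a_2\}$ |
| 3 | $a_1$ | $a_1$ | $0$ |

Agent 1 has threshold $1/2$, and Agent 2 is unconstrained. The common uncertainty set is compact, convex and $(s,a)$-rectangular. Always playing 0 is strictly feasible against every opponent.

**Proposition 4.3.** *Example 4.2 has no restricted $\varepsilon$-RFNE with $\varepsilon<\gamma\delta/64$. In particular, it has no stationary RFNE and no Upper-RFNE.*

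The proof is in Appendix B. Each non-absorbing state can be visited at only one time, so time-dependent Markov policies fail as well.

**Remark 4.4.** It follows that [7, Theorem 5.7] fails even when Slater's condition is added. One gap in its proof is [7, Lemma D.2], which uses convexity of the graph of a best-response map when only convexity of its values has been shown.

We now define the memory that restores existence. For a history $h$ of length $t$, let

$$L_P(h)=\prod_{k<t}P(s_{k+1}\mid s_k,a_k),\qquad L^*(h)=\sup_{P\in\mathcal P}L_P(h).$$

Call $h$ *possible* if $\rho(s_0)L^*(h)>0$. Play at other histories affects no value or cost.

**Definition 4.5 (Likelihood state).** The *likelihood state* of a possible history $h$ is $z(h)=(s_t,\ell_h)$, where $\ell_h:\mathcal P\to[0,1]$ is given by $\ell_h(P)=L_P(h)/L^*(h)$. Let $Z$ be the countable set of likelihood states. A policy is *likelihood-stationary* if it depends on possible histories only through $z(h)$. We identify these policies with $\Sigma_i=\Delta(\mathcal A_i)^Z$, using uniform play at all other histories.

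The likelihood state is public and its definition involves no policy or prior. After a transition $(s,a,s')$, it is updated by multiplying $\ell_h(P)$ by $P(s'\mid s,a)$ and renormalizing. If $\mathcal P$ is a singleton, it reduces to the current state.

## 5 METHODS

Our only assumption is Slater's condition.

**Assumption 5.1.** For every $i$ and every $\sigma_{-i}\in\Sigma_{-i}$, some $\pi_i\in\Pi_i$ is strictly feasible against $\sigma_{-i}$.

It holds if each agent has one stationary policy that is strictly feasible against all stationary opponents, which is the robust form of the condition recalled in [7, Section 3]. Indeed, for fixed $P$ and $j$, opponents who maximize the cost of that policy face an ordinary MDP. Its optimum is attained by one of finitely many deterministic stationary profiles.

Mere feasibility would not suffice, even without uncertainty. Consider a one-shot game with actions $\{0,1\}$, rewards $R_1=a_1$ and $R_2=\mathbf 1\{a_1=a_2\}$, and cost $C_1=a_1a_2$ with threshold 0. Agent 1's best response is 1 if Agent 2 surely plays 0, and is 0 otherwise. Agent 2 wants to match, so there is no equilibrium.

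All spaces below carry product topologies. The following facts are proved in Appendix C.

**Proposition 5.2.** *(1) The functions $\bar V_i$ and $\bar\Lambda_{i,j}$ are continuous on the compact metrizable space $\Pi$.*

*(2) For $\pi_i,\pi_i'\in\Pi_i$ and $\theta\in[0,1]$, there is a policy $\pi_i^\theta$, their mixture, such that for all $\pi_{-i}$, $P$ and $g$,*

$$U_P^{\pi_i^\theta,\pi_{-i}}(g)=(1-\theta)U_P^{\pi_i,\pi_{-i}}(g)+\theta U_P^{\pi_i',\pi_{-i}}(g).$$

*Consequently, $\bar V_i$ is concave and $\bar\Lambda_{i,j}$ is convex along mixtures.*

Next we remove the kernel from the occupancy measure. Let $\pi(h)$ be the product of the probabilities of all actions taken along $h$. Define the *reduced occupancy* of agent $i$ by

$$\mu_i^\pi(z,a_i)=\sum_{h:\,z(h)=z}\gamma^{|h|}\rho(s_0)L^*(h)\,\pi(h)\,\pi_i(a_i\mid h).\tag{2}$$

Let $X_i=[0,H]^{Z\times\mathcal A_i}$. For $\mu_i\in X_i$, put

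$$\Phi_i(\mu_i)=\Big\{\sigma_i\in\Sigma_i:\ \mu_i(z,a_i)=\sigma_i(a_i\mid z)\sum_b\mu_i(z,b)\ \text{ for all }z,a_i\Big\}.$$

**Proposition 5.3.** *(1) For every $P\in\mathcal P$ and $z=(s,\ell)\in Z$,*

$$\sum_{t\ge0}\gamma^t\Pr\nolimits_{\pi,P}\big(z(h_t)=z,\ a_{i,t}=a_i\big)=\ell(P)\,\mu_i^\pi(z,a_i).$$

*(2) The map $\pi\mapsto\mu_i^\pi$ takes values in $X_i$, is continuous, and is affine along mixtures of agent $i$'s policies.*

*(3) Let $\pi_i\in\Pi_i$, $\sigma_{-i}\in\Sigma_{-i}$ and $\sigma_i\in\Phi_i(\mu_i^{\pi_i,\sigma_{-i}})$. Then $U_P^{\sigma_i,\sigma_{-i}}(g)=U_P^{\pi_i,\sigma_{-i}}(g)$ for every $P\in\mathcal P$ and every $g$.*

Part (3) is the property that stationary policies lack: the same $\sigma_i$ replaces $\pi_i$ under every kernel.

A *best response* to $\sigma_{-i}$ is a maximizer of $\bar V_i(\cdot,\sigma_{-i})$ among all feasible policies in $\Pi_i$. Define

$$B_i(\sigma_{-i})=\{\mu_i^{\pi_i,\sigma_{-i}}:\ \pi_i\text{ is a best response to }\sigma_{-i}\},$$

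$$\Psi(\mu,\sigma)=\prod_iB_i(\sigma_{-i})\times\prod_i\Phi_i(\mu_i).$$

Appendix D establishes the required regularity.

**Lemma 5.4.** *Under Assumption 5.1, the map $\Psi$ on $\prod_iX_i\times\prod_i\Sigma_i$ has nonempty convex values and a closed graph.*

**Theorem 5.5 (Existence of exact RFNE).** *Every RCMG satisfying Assumption 5.1, with arbitrary nonempty uncertainty sets, has an RFNE in likelihood-stationary policies.*

*Proof.* The domain of $\Psi$ is a nonempty compact convex subset of a countable product of real lines. By Lemma 5.4 and Theorem A.1, there is a fixed point $(\mu,\sigma)$. For each $i$, we have $\mu_i=\mu_i^{\pi_i,\sigma_{-i}}$ for some best response $\pi_i$, and $\sigma_i\in\Phi_i(\mu_i)$. By Proposition 5.3(3), $\sigma_i$ has the same robust value and robust costs as $\pi_i$ against $\sigma_{-i}$. Hence $\sigma_i$ is itself a best response. $\square$

For a singleton $\mathcal P$, this recovers the discounted existence theorem of [3]. It also gives the saddle-point property sought in (1), now for the exact Lagrangian

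$$\bar V_i^L(\pi,\lambda_i)=\bar V_i(\pi)-\sum_j\lambda_{i,j}\big(\bar\Lambda_{i,j}(\pi)-c_{i,j}\big).$$

**Corollary 5.6 (No duality gap).** *For the equilibrium $\sigma$ of Theorem 5.5, there are $\lambda_i^*\ge0$ such that, for all $i$, all $\pi_i\in\Pi_i$ and all $\lambda_i\ge0$,*

$$\bar V_i^L(\pi_i,\sigma_{-i},\lambda_i^*)\le\bar V_i^L(\sigma,\lambda_i^*)=\bar V_i(\sigma)\le\bar V_i^L(\sigma,\lambda_i).$$

**Remark 5.7 (Adaptive nature).** As in [7], nature chooses one kernel for the whole play. If the uncertainty sets instead consist of history-dependent rules $P(s'\mid h,a)$, define $\ell_h$ from those rules and put $z(h)=(h,\ell_h)$. The proof uses only that $z(h)$ determines the last state and $\ell_h$, and that $(z(h),a)$ determines the law of the next $z$ under each $P$. Both properties still hold. Thus an exact history-dependent RFNE exists whenever each agent has a strictly feasible response to every opposing profile.

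## 6 TIGHTNESS

**The Likelihood State Is Minimal.** Fix the dynamics $(\mathcal S,\{\mathcal A_i\},\rho,\gamma,\mathcal P)$, and call their histories *base histories*. A *game over these dynamics* has arbitrary rewards, costs and thresholds, and uncertainty sets contained in $\mathcal P$. It may include finitely many additional agents whose actions do not affect transitions.

**Theorem 6.1.** *Suppose some kernel in $\mathcal P$ has a support containing the supports of all the others, as is the case when $\mathcal P$ is convex. For any function $\tau$ of the base history, the following are equivalent.*

1. *Every game over these dynamics that satisfies Assumption 5.1 has an RFNE whose policies depend only on $\tau$.*
2. *For all possible base histories, $\tau(h)=\tau(h')$ implies $z(h)=z(h')$.*

The counterexamples in the proof (Appendix E) use two additional agents, one nontrivial constraint, and a common uncertainty set of at most two kernels.

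**Finite Memory.** For the remaining results, normalize rewards and costs to $[0,1]$. By continuity and compactness of $\Sigma_{-i}$, Assumption 5.1 yields a *margin* $\zeta\in(0,1]$: against every $\sigma_{-i}$, agent $i$ can keep each robust cost at most $c_{i,j}-\zeta$.

Let $d$ be the number of triples $(s,a,s')$ whose probability is not constant on $\mathcal P$. Since rows sum to one, $d\ne1$. An *$m$-state controller* holds a private memory value in $\{1,\dots,m\}$. It draws its action given the memory and the current state. It then updates the memory, possibly at random, given the old value and the observed transition.

**Theorem 6.2.** *(1) Under Assumption 5.1, for every $\varepsilon>0$ there is an $\varepsilon$-RFNE in which all agents use the same deterministically updated memory with $\binom{T+d}{d}$ states, where*

$$T=\lceil H\log(H/\eta)\rceil,\qquad\eta=\min\Big\{\frac\zeta4,\ \frac{\varepsilon\zeta}{2\zeta+4H}\Big\}.$$

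*For a fixed game, this is $O(\log^d(1/\varepsilon))$ as $\varepsilon\to0$.*

*(2) For every $d\ge2$ and every $\gamma$, there is a fixed game satisfying Assumption 5.1 in which every $\varepsilon$-RFNE needs $\Omega(\log^d(1/\varepsilon))$ controller states and no RFNE has finite memory. It has one agent, one constraint, and a compact convex $(s,a)$-rectangular uncertainty set whose diameter can be chosen arbitrarily small.*

Thus the worst-case exponent is the same for one agent as for many.

**No Memory.** Finally, we determine what can be guaranteed in the policy class of [7].

**Theorem 6.3.** *Let Assumption 5.1 hold. Suppose every kernel in $\mathcal P$ is within $\ell_1$-distance $\delta$ of a kernel $P_0$ in each row, where $0<\delta\le\zeta/(4H^2)$. Then there is a stationary $\varepsilon$-RFNE with $\varepsilon=2\delta H^2(1+2H/\zeta)$. The linear dependence on $\delta$ cannot be improved, even if only stationary deviations are tested.*

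The upper bounds are proved in Appendix F and the memory lower bound in Appendix G. The last sentence of Theorem 6.3 follows from Proposition 4.3 after halving the rewards.

## 7 DISCUSSIONS

Exact robust and feasible equilibria require neither rectangularity nor a common worst-case kernel. They do require agents to retain the evidence that play provides about the kernel, even though no agent holds a prior.

**Information.** Our agents observe joint actions, and both rewards and constraints are evaluated from the initial distribution. We do not identify the minimal memory when opponents' actions are hidden or when nature is adaptive.

**Computation.** Theorem 5.5 rests on a fixed-point theorem and gives no efficient algorithm. Theorem 6.2 shows that searching over truncated transition counts suffices for approximation. Our lower bounds are tight in $\varepsilon$ and $\delta$; the optimal dependence on $H$ and $\zeta$ is left open.

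# Supplementary Materials

## A PRELIMINARIES

**Theorem A.1 (Fan [9], Glicksberg [11]).** *Let $X$ be a nonempty compact convex subset of a locally convex Hausdorff space. Every set-valued map from $X$ to itself with nonempty convex values and a closed graph has a fixed point.*

The next statement is a form of the simulation lemma [14].

**Lemma A.2.** *For kernels $P,P'$, let $D(s,a)=\|P'(\cdot\mid s,a)-P(\cdot\mid s,a)\|_1$. For every profile $\pi$ and every $g$ with values in $[0,1]$,*

$$|U_{P'}^\pi(g)-U_P^\pi(g)|\le H\,U_{P'}^\pi(D).$$

*Proof.* Let $W(h)\in[0,H]$ be the continuation value of $g$ from $h$ under $(\pi,P)$. Telescoping gives

$$U_{P'}^\pi(g)-U_P^\pi(g)=\mathbf E_{\pi,P'}\sum_t\gamma^t\big[g(s_t,a_t,s_{t+1})+\gamma W(h_{t+1})-W(h_t)\big].$$

Given $h_t$, the bracket has mean zero if the next transition uses $P$. Since $g+\gamma W\in[0,H]$, using $P'$ changes its mean given $(h_t,a_t)$ by at most $HD(s_t,a_t)$. $\square$

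For the lower bounds, we need to prescribe the worst-case kernel of each criterion.

**Lemma A.3.** *Let $\mathcal Q$ be a set of kernels whose rows lie in polytopes $K(s,a)\subseteq\Delta(\mathcal S)$. Suppose every row of $P\in\mathcal Q$ is a vertex of the corresponding polytope. Then there is a function $f$ such that, for every $\pi$ and every $g$ with values in $[0,1]$,*

$$\inf_{P'\in\mathcal Q}U_{P'}^\pi(g+f)=U_P^\pi(g)=\sup_{P'\in\mathcal Q}U_{P'}^\pi(g-f).$$

*Proof.* A vertex is the unique minimizer of some linear functional. By adding a constant and scaling, choose $f(s,a,\cdot)$ to have mean zero under $P(\cdot\mid s,a)$ and mean at least $H\|v-P(\cdot\mid s,a)\|_1$ under every other vertex $v$. Convexity of the norm extends this inequality to all $v\in K(s,a)$. Hence $U_P^\pi(f)=0$ and $U_{P'}^\pi(f)\ge HU_{P'}^\pi(D)$. Apply Lemma A.2. $\square$

We also use the Neyman–Pearson argument in quantitative form.

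**Lemma A.4.** *Let $w>0$ and $r\ge0$ be functions on a countable set, with $\sum w$ and $\sum wr$ finite. Let $\theta>0$ and $u^*=\mathbf 1\{r<\theta\}$. Suppose $u$ takes values in $[0,1]$ and satisfies $\sum wu\ge\sum wu^*-\varepsilon$ and $\sum wru\le\sum wru^*+\eta$. Then*

$$\sum w\,|\theta-r|\,|u-u^*|\le\theta\varepsilon+\eta.$$

*Proof.* The left side equals $\sum w(\theta-r)(u^*-u)$. $\square$

## B PROOF OF PROPOSITION 4.3

Let $x_k$ and $y_k$ be the probabilities that Agents 1 and 2 play action 1 in state $k$. Write $\phi(x,y)=xy+(1-x)(1-y)$ and $\kappa=\gamma(1-\delta x_1)/2$. Both rewards are worst when state 2 is least likely, and the cost is worst when it is most likely. Therefore

$$\begin{aligned}
2\bar V_1&=\phi(x_1,y_1)+\kappa\big(\phi(x_2,y_2)+x_2\big)+x_3,\\
2\bar\Lambda_1&=\gamma(1+\delta x_1)x_2/2+x_3,\\
2\bar V_2&=1-\phi(x_1,y_1)+\kappa\big(1-\phi(x_2,y_2)\big).
\end{aligned}$$

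For any $(x_1,x_2)$, the largest feasible $x_3$ is $1-\gamma(1+\delta x_1)x_2/2\in[0,1]$. With that choice, $2\bar V_1$ equals

$$F(x_1,x_2)=1+\phi(x_1,y_1)+\kappa\,\phi(x_2,y_2)-\gamma\delta x_1x_2.$$

This function is affine in each variable, and

$$\begin{aligned}
\partial_1F&=2y_1-1-\tfrac12\gamma\delta\,\phi(x_2,y_2)-\gamma\delta x_2,\\
\partial_2F&=\kappa(2y_2-1)-\gamma\delta x_1,\\
\partial_1\partial_2F&=-\gamma\delta(y_2+\tfrac12).
\end{aligned}$$

Suppose the profile is a restricted $\varepsilon$-RFNE, and put $e=2\varepsilon$. Then $(x_1,x_2)$ maximizes $F$ on $[0,1]^2$ up to $e$.

If $x_1,x_2\in[1/4,3/4]$, the average of $F$ at the two points $(x_1\pm\frac14,x_2\mp\frac14)$ exceeds $F(x_1,x_2)$ by $-\partial_1\partial_2F/16$. Hence $e\ge\gamma\delta/32$.

Otherwise, one of the following cases applies. The middle column follows because Agent 2 cannot increase $2\bar V_2$ by more than $e$.

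| Case | Agent 2's condition | Consequence |
|---|---|---|
| $x_1>3/4$ | $y_1\le2e$ | $-\partial_1F\ge1-4e$ |
| $x_1<1/4$ | $1-y_1\le2e$ | $\partial_1F\ge1-\frac32\gamma\delta-4e$ |
| $x_2>3/4$ | $\kappa y_2\le2e$ | $-\partial_2F\ge\kappa-4e$ |
| $x_2<1/4$ | $\kappa(1-y_2)\le2e$ | $\partial_2F\ge\kappa-\gamma\delta-4e$ |

Since $\delta\le1/4$ and $\kappa\ge3\gamma/8$, each bound in the last column is at least $\gamma/8-4e$. Moving the relevant coordinate by $3/4$ toward the opposite endpoint gives $e\ge\frac34(\gamma/8-4e)$. Thus $e\ge3\gamma/128\ge\gamma\delta/32$.

In all cases $\varepsilon\ge\gamma\delta/64$. Proposition 4.1 then excludes an Upper-RFNE. $\square$

## C PROPERTIES OF ROBUST VALUES AND REDUCED OCCUPANCIES

### C.1 Proof of Proposition 5.2

(1) The space $\Pi$ is a countable product of simplices. The first $T$ terms of $U_P^\pi(g)$ form a polynomial in finitely many coordinates of $(\pi,P)$, and this polynomial is uniformly continuous on its compact domain. The remainder is at most $\gamma^TH\|g\|_\infty$ in absolute value. Hence the functions $\pi\mapsto U_P^\pi(g)$, indexed by $P$, are equicontinuous and uniformly bounded. Their infima and suprema are continuous.

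(2) We use Kuhn's construction [15]. Let $\omega(h)$ and $\omega'(h)$ be the products of agent $i$'s own action probabilities along $h$ under $\pi_i$ and $\pi_i'$. Set

$$\pi_i^\theta(a_i\mid h)=\frac{(1-\theta)\omega(h)\pi_i(a_i\mid h)+\theta\omega'(h)\pi_i'(a_i\mid h)}{(1-\theta)\omega(h)+\theta\omega'(h)},$$

with uniform play when the denominator vanishes. By induction on $|h|$, the corresponding product for $\pi_i^\theta$ is $(1-\theta)\omega+\theta\omega'$. For fixed $\pi_{-i}$ and $P$, the probability of each history is linear in this product. This proves the identity. Taking infima and suprema gives concavity and convexity. $\square$

### C.2 Proof of Proposition 5.3

(1) A possible history $h$ has probability $\rho(s_0)\pi(h)L^*(h)\ell_h(P)$ under $(\pi,P)$. Multiply by $\gamma^{|h|}\pi_i(a_i\mid h)$ and sum over the histories with $z(h)=z$.

(2) The left side of the identity in (1) is at most $H$, and $\sup_P\ell(P)=1$. Hence $\mu_i^\pi(z,a_i)\le H$. That left side is also a uniformly convergent series of polynomials in $\pi$, so choosing $P$ with $\ell(P)>0$ proves continuity. Finally, formula (2) is linear in the numbers $\omega(h)\pi_i(a_i\mid h)$, which proves that it is affine along mixtures.

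(3) We apply the standard flow argument [2] to each kernel separately. Fix $P\in\mathcal P$. Under $P$, the likelihood state stays in $Z_P=\{(s,\ell)\in Z:\ell(P)>0\}$. By the update rule, the law of the next likelihood state given the history and joint action is a probability kernel $K_P(\cdot\mid z,a)$ on $Z_P$.

Let $\nu(z,a)$ be the discounted occupancy under $(\pi_i,\sigma_{-i})$ and $P$, and let $\nu(z)=\sum_a\nu(z,a)$. Agents randomize independently given the history. Part (1) and the definition of $\Phi_i$ therefore give

$$\nu(z,a)=\ell(P)\,\mu_i^{\pi_i,\sigma_{-i}}(z,a_i)\,\sigma_{-i}(a_{-i}\mid z)=\nu(z)\sigma(a\mid z).$$

With $\nu_0$ denoting the law of the initial likelihood state, it follows that

$$\nu(z')=\nu_0(z')+\gamma\sum_{z,a}\nu(z)\sigma(a\mid z)K_P(z'\mid z,a).$$

The right side is a $\gamma$-contraction on the summable functions on $Z_P$. The occupancy of $\sigma$ solves the same equation, so the two profiles have the same $\nu(z,a)$. Under both, the discounted value of $g$ is

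$$\sum_{z=(s,\ell)}\sum_{a,s'}\nu(z,a)P(s'\mid s,a)g(s,a,s').\qquad\square$$

## D PROPERTIES OF THE BEST RESPONSE MAPPING

### D.1 Proof of Lemma 5.4

The set $\Phi_i(\mu_i)$ is nonempty: normalize each nonzero row of $\mu_i$ and choose the other rows arbitrarily. Its defining equations are affine in $\sigma_i$ and jointly continuous in $(\mu_i,\sigma_i)$. Thus $\Phi_i$ has convex values and a closed graph.

The policies feasible against $\sigma_{-i}$ form a nonempty compact set, so a best response exists. By Proposition 5.2(2), a mixture of best responses is a best response. By Proposition 5.3(2), $B_i(\sigma_{-i})$ is convex.

For closedness, let $\sigma^n\to\sigma$ and $\mu_i^n\to\mu_i$, where $\mu_i^n$ is induced by a best response $\pi_i^n$ to $\sigma^n_{-i}$. Pass to a subsequence with $\pi_i^n\to\pi_i$. By continuity, $\pi_i$ is feasible against $\sigma_{-i}$ and induces $\mu_i$.

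Let $\pi_i'$ be any policy feasible against $\sigma_{-i}$, and let $\pi_i^\circ$ be strictly feasible against $\sigma_{-i}$. Their mixture $\pi_i^\theta$, with weight $\theta>0$ on $\pi_i^\circ$, is strictly feasible against $\sigma_{-i}$. It is therefore feasible against $\sigma^n_{-i}$ for large $n$, and then $\bar V_i(\pi_i^n,\sigma^n_{-i})\ge\bar V_i(\pi_i^\theta,\sigma^n_{-i})$. Passing to the limit and using concavity,

$$\bar V_i(\pi_i,\sigma_{-i})\ge(1-\theta)\bar V_i(\pi_i',\sigma_{-i})+\theta\bar V_i(\pi_i^\circ,\sigma_{-i}).$$

Letting $\theta\to0$ shows that $\pi_i$ is a best response. Hence $\mu_i\in B_i(\sigma_{-i})$. $\square$

### D.2 Proof of Corollary 5.6

Let $E$ be the set of pairs $(u,v)$ for which some $\pi_i$ satisfies $u\le\bar V_i(\pi_i,\sigma_{-i})$ and $v_j\ge\bar\Lambda_{i,j}(\pi_i,\sigma_{-i})-c_{i,j}$ for all $j$. This set is convex by Proposition 5.2(2). It is disjoint from the open convex set $\{u>\bar V_i(\sigma),\ v<0\}$.

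Separation gives a nonzero $(\lambda_0,\lambda_i^*)\ge0$ with $\lambda_0u-\lambda_i^*\cdot v\le\lambda_0\bar V_i(\sigma)$ on $E$. Strict feasibility excludes $\lambda_0=0$, so we may take $\lambda_0=1$. Then $\bar V_i^L(\pi_i,\sigma_{-i},\lambda_i^*)\le\bar V_i(\sigma)$ for every $\pi_i$. Feasibility of $\sigma_i$ gives $\bar V_i(\sigma)\le\bar V_i^L(\sigma,\lambda_i)$ for every $\lambda_i\ge0$. Taking $\pi_i=\sigma_i$ and $\lambda_i=\lambda_i^*$ gives the equality. $\square$

## E PROOF OF THEOREM 6.1

Additional agents do not affect likelihoods, so (2) implies (1) by Theorem 5.5.

Conversely, suppose $h,h'$ are possible, $\tau(h)=\tau(h')$ and $z(h)\ne z(h')$. Let $P\in\mathcal P$ be a kernel whose support contains all the others. If the last states of $h$ and $h'$ differ, set $Q=P$. Otherwise their likelihood functions are not proportional, so there is $Q\in\mathcal P$ for which $r=L_Q/L_P$ differs at $h$ and $h'$. In that case, label the histories and choose $\theta$ so that $r(h)<\theta<r(h')$.

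Give every agent the uncertainty set $\{P,Q\}$. Apply Lemma A.3 to the segments joining the rows of $P$ and $Q$. It lets us make each robust value or robust cost identically equal to $U_P^\pi(g)$ or $U_Q^\pi(g)$, as we choose, for any $g$ with values in $[0,1]$.

Add a *guesser* with action $b\in\mathcal A$ and a *tester* with action $y\in\{0,1\}$. The original agents and the guesser are unconstrained. Original agent $i$ maximizes $U_P^\pi(\mathbf 1\{a_i\ne b_i\})$, and the guesser maximizes $U_P^\pi(N^{-1}\sum_i\mathbf 1\{a_i=b_i\})$.

*The original agents play uniformly.* Consider any RFNE depending only on $\tau$, whatever the tester's payoffs are. Agent $i$ can secure $H(1-1/|\mathcal A_i|)$ by uniform play. The guesser therefore receives at most $HN^{-1}\sum_i1/|\mathcal A_i|$. The additional agents cannot affect the law of base histories $v$, so the guesser's best response earns

$$\sum_v\gamma^{|v|}\Pr\nolimits_{\pi,P}(v)\,\frac1N\sum_i\max_{a_i}\pi_i(a_i\mid v).$$

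Hence the original agents play uniformly at every base history of positive probability under $P$. By induction on length, these are all the possible base histories. The weights $w(v)=\gamma^{|v|}\Pr_{\pi,P}(v)>0$ are thus determined by the dynamics alone. Under $Q$, the weights are $w(v)L_Q(v)/L_P(v)$.

*The tester must distinguish $h$ from $h'$.* Let $u(v)$ be its probability of playing 1 at $v$. If the last states differ, leave the tester unconstrained. Reward it for playing 1 in the last state of $h$ and for playing 0 elsewhere. Optimality forces $u(h)=1$ and $u(h')=0$.

If the last states agree, give the tester the objective $U_P^\pi(y)$ and the cost $U_Q^\pi(y)$. Put $u^*=\mathbf 1\{r<\theta\}$ and set the threshold to $\sum wru^*+\eta$, where

$$0<\eta<\tfrac12\min_{v\in\{h,h'\}}w(v)\,|\theta-r(v)|.$$

Always playing 0 is strictly feasible against every profile, so Assumption 5.1 holds. In equilibrium, $u$ is feasible and at least as good as the feasible deviation $u^*$. Lemma A.4 with $\varepsilon=0$ gives $u(h)>1/2>u(h')$.

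Both cases contradict $\tau(h)=\tau(h')$. $\square$

## F APPROXIMATE EQUILIBRIA

Both upper bounds follow by tightening the thresholds.

**Lemma F.1.** *Let $0<\eta\le\zeta/4$. Let $G'$ be a game differing from $G$ at most in its uncertainty sets, and let $\sigma$ be an RFNE of $G'$ with thresholds $c_{i,j}-\eta$. Suppose that:*

1. *in $G'$, each agent has a response to $\sigma_{-i}$ with robust costs at most $c_{i,j}-\zeta/2$;*
2. *for all $i$ and $\pi_i'$, the robust values and costs of $\pi$ and $(\pi_i',\pi_{-i})$ in $G$ are within $\eta$ of those of $\sigma$ and $(\pi_i',\sigma_{-i})$ in $G'$, respectively.*

*Then $\pi$ is a $2\eta(1+2H/\zeta)$-RFNE of $G$.*

*Proof.* Feasibility of $\pi$ follows from condition 2. Let $\pi_i'$ be feasible against $\pi_{-i}$ in $G$. Its robust costs against $\sigma_{-i}$ in $G'$ are at most $c_{i,j}+\eta$. Mix it with the response in condition 1, giving the latter weight $\theta=4\eta/\zeta\le1$. The mixture has robust costs at most $c_{i,j}+\eta-\theta\zeta/2=c_{i,j}-\eta$.

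Write $\bar V_i'$ for the robust value in $G'$, which lies in $[0,H]$. Equilibrium and concavity give $\bar V_i'(\sigma)\ge\bar V_i'(\pi_i',\sigma_{-i})-\theta H$. Applying condition 2 twice yields $\bar V_i(\pi_i',\pi_{-i})\le\bar V_i(\pi)+2\eta+\theta H$. $\square$

*Proof of Theorem 6.2(1).* Take $G'=G$. Since $\eta<\zeta$, Theorem 5.5 gives a likelihood-stationary RFNE $\sigma$ for the tightened thresholds.

Let the memory count the occurrences of each of the $d$ uncertain triples, and freeze it once the total reaches $T$. It has $\binom{T+d}{d}$ values. Possible histories with the same counts have proportional likelihood functions. We may therefore let $\pi_i$ play $\sigma_i(\cdot\mid z(h))$ at state $s$ and memory $n$, where $h$ is any possible history ending in $s$ with counts $n$. If there is no such history, it plays uniformly.

The profiles $\pi$ and $\sigma$ agree at all possible histories of length at most $T$. Since $H\gamma^T\le He^{-T/H}\le\eta$, Lemma F.1 applies. Its error is at most $\varepsilon$ by the choice of $\eta$. $\square$

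*Proof of Theorem 6.3.* Let $G'$ have the single kernel $P_0$, and put $\eta=\delta H^2$. By Lemma A.2, the robust values and costs of every profile differ by at most $\eta$ between $G$ and $G'$. Against stationary opponents, each agent can thus keep its costs in $G'$ at most $c_{i,j}-3\zeta/4<c_{i,j}-\eta$. Theorem 5.5, applied with $\mathcal P=\{P_0\}$, gives a stationary RFNE $\sigma$ of $G'$ with the tightened thresholds. Apply Lemma F.1 with $\pi=\sigma$. $\square$

## G THE MEMORY LOWER BOUND

We prove Theorem 6.2(2). The agent will have to approximate a likelihood-ratio test, and we bound its memory by a Hankel rank argument in the spirit of [5].

**The game.** Let $\xi=2^{1/d}$ and $\alpha=(1,\xi,\dots,\xi^{d-2},-\xi^{d-1})$, and fix $\beta>0$. Since $\alpha$ has entries of both signs, there is a positive probability vector $p$ with $\sum_kp_ke^{\beta\alpha_k}=1$. Put $q_k=p_ke^{\beta\alpha_k}$. Then $\|p-q\|_1\le e^{2\beta}-1$, which can be made arbitrarily small.

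The states are $0,1,\dots,d$ and an absorbing state $\bot$. Play starts at 0, and the actions are $\{0,1\}$. At state 0, action 0 leads to $\bot$. Action 1 leads to $\{1,\dots,d\}$ with an uncertain distribution in the segment $[p,q]$. Each state in $\{1,\dots,d\}$ returns to 0 under both actions. Exactly $d$ triples are uncertain.

Let $P,Q$ be the two endpoint kernels, and let $g=\mathbf 1\{s\in\{1,\dots,d\},\ a=1\}$. By Lemma A.3, choose the reward and cost so that $\bar V(\pi)=U_P^\pi(g)$ and $\bar\Lambda(\pi)=U_Q^\pi(g)$ for all $\pi$. Normalizing them to $[0,1]$ afterwards changes $\varepsilon$ by a constant factor.

For a nonempty word $v=k_1\cdots k_t$ over $\{1,\dots,d\}$ with count vector $n(v)$, define

$$w(v)=\gamma^{2t-1}p_{k_1}\cdots p_{k_t},\qquad r(v)=e^{\beta\,\alpha\cdot n(v)}.$$

Let $u(v)$ be the probability that the policy, when fed these outcomes, plays 1 on its first $t$ visits to state 0 and then plays 1 at $k_t$. Then $\bar V=\sum wu$ and $\bar\Lambda=\sum wru$.

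The function $u^*=\mathbf 1\{r<1\}$ is realized by a policy that always plays 1 at state 0. Set the threshold to $\sum wru^*>0$. Always playing 0 is then strictly feasible. By Lemma A.4, every $\varepsilon$-RFNE satisfies

$$w(v)\,|1-r(v)|\,|u(v)-u^*(v)|\le\varepsilon\quad\text{for all }v.\tag{3}$$

**Short words with prescribed ratios.** For an integer $T\ge1$, consider the lattice

$$\Gamma_T=\{(n_1/T,\dots,n_{d-1}/T,\ T^{d-1}\alpha\cdot n):n\in\mathbb Z^d\},$$

whose determinant is $\xi^{d-1}\le2$. We claim that every point of $\mathbb R^d$ lies within sup-distance $K$ of $\Gamma_T$, for some $K\ge1$ depending only on $d$.

For $n\ne0$, the number $\alpha\cdot n$ is a nonzero algebraic integer in the degree-$d$ field $\mathbb Q(\xi)$. Its images under the $d$ embeddings have modulus at most $2d\|n\|_\infty$, and their product is a nonzero integer. Hence

$$|\alpha\cdot n|\ge(2d\|n\|_\infty)^{1-d}.$$

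If the corresponding lattice vector has sup-norm at most 1, then $\|n\|_\infty\le2dT$, so its last coordinate has modulus at least $(4d^2)^{1-d}$. Thus the first successive minimum of $\Gamma_T$ is bounded below independently of $T$.

Minkowski's second theorem [6] implies that the product of the $d$ successive minima in the sup-norm is at most the determinant. Hence $\Gamma_T$ contains $d$ linearly independent vectors whose lengths are bounded in terms of $d$ alone. Rounding coordinates in this basis proves the claim.

Put $b=KT^{1-d}$. Given a real $x$ with $|x|+b\le T$, apply the claim to the point $(K+1,\dots,K+1,T^{d-1}x)$. We obtain $n\in\mathbb Z^d$ with

$$T\le n_k\le(2K+1)T\quad(k<d),\qquad|\alpha\cdot n-x|\le b.$$

Then $\xi^{d-1}n_d=\sum_{k<d}\alpha_kn_k-\alpha\cdot n$ is nonnegative and $O(T)$. So $n$ is the count vector of a nonempty word $v[x]$ of length $O(T)$.

**A triangular matrix.** Let $M=\lfloor T^d/(10K)\rfloor$, with $T$ large enough that $M\ge1$. For $1\le i,j\le M$, put

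$$v_i=v[6ib],\qquad v_j'=v[-(6j+3)b].$$

These words are defined because $(6M+4)b\le T$. For their concatenation, $\alpha\cdot n(v_iv_j')$ is within $2b$ of $(6(i-j)-3)b$. It is therefore at most $-b$ when $i\le j$, and at least $b$ when $i>j$. Consequently,

$$Y_{ij}:=u^*(v_iv_j')=\mathbf 1\{i\le j\}.$$

On these words, $w\ge e^{-O(T)}$ and $|1-r|\ge1-e^{-\beta b}$. By (3), the matrix $\tilde Y_{ij}=u(v_iv_j')$ satisfies $|\tilde Y_{ij}-Y_{ij}|\le\varepsilon e^{K'T}$, where $K'>0$ depends only on the game. The inverse of $Y$ is bidiagonal with nonzero entries $\pm1$, so its maximum absolute row sum is at most 2. Hence $\tilde Y$ is invertible whenever

$$2M\varepsilon e^{K'T}<1.\tag{4}$$

**The rank bound.** Suppose the policy is an $m$-state controller. Let $A_{ik}$ be the probability that, when fed the outcomes $v_i$, it plays through that word and returns to state 0 with memory $k$. Let $B_{kj}$ be the probability that, starting at state 0 with memory $k$ and fed $v_j'$, it plays through that word and chooses 1 at its last letter. Then $\tilde Y=AB$, so (4) implies $m\ge M$.

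For small $\varepsilon>0$, the choice $T=\lfloor\log(1/\varepsilon)/(2K')\rfloor$ satisfies (4) and gives $m=\Omega(\log^d(1/\varepsilon))$. For $\varepsilon=0$, condition (4) holds for every $T$, so no finite $m$ suffices. $\square$
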